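# What Are Large Language Model Annotations Worth? An Exchange Rate, up to Logarithms, for Estimation in Any Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Design-based supervised learning (DSL) corrects machine-predicted labels with a small sample of expert labels. Its theory concerns averages and quantities that behave like averages. We study arbitrary quantities of interest, with error measured in an arbitrary bounded metric. Documents are i.i.d. from a dominated model, and labels take finitely many values. Suppose that, at every covariate value, the predicted label is wrong with probability at most δ and no category is rare. We show that every finite-valued estimator based on m expert labels can be matched with O(δm log m) expert labels and O(m log m) predicted labels. At every distribution in the model, the risk grows by at most a factor O(log m), plus a polynomially small term. No smoothness, convexity, or model for the prediction errors is needed. Under simple random sampling, a converse shows that the exchange rate 1/δ is the right one for every such problem, up to logarithmic factors and a constant factor in δ. For losses that are not metrics, the exchange rate can fall to one. The matching estimator is obtained by an existence argument, and we prove that it has no efficient black-box implementation in general.

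## 1 Introduction

Social scientists now routinely ask a large language model (LLM) to code a corpus and then analyze the codes. Egami, Hinck, Stewart, and Wei (2024) show that this can mislead even when the LLM is highly accurate. Their remedy, DSL, sends a random subset of documents to experts and uses the discrepancies to correct an estimating equation. A more accurate LLM then yields smaller standard errors. For a proportion, an error rate of δ makes n expert labels about as useful as n/δ.

Many analyses are not estimating equations of fixed dimension. A researcher may want the set of districts in which most ads are attacks, with error measured by Hausdorff distance. Another may want a large covariance matrix in spectral norm, or a latent class model up to relabeling. Methods for such problems are designed for expert labels. Adapting them one at a time is difficult, because prediction errors need not share the smoothness or sparsity on which the methods rely.

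This raises a basic question. Is the gain from an accurate LLM a special property of averages, or does it extend to whatever a researcher could have estimated from expert labels? We show that, up to logarithmic factors, it extends to every estimation problem whose loss is a metric. It does not extend to every decision problem.

### Preview of the Results

We work with i.i.d. documents, finitely many label categories, and a dominated model. There are three results.

First, suppose DSL inflates the variance of every average by at most a factor ρ, relative to expert coding of the whole corpus. Then any finite-valued estimator that uses m expert-coded documents can be matched from a DSL sample of O(ρm log m) documents, in any bounded metric. The risk grows by a factor O(log m) and a polynomially small additive term (Theorem 1). The bound holds at every distribution at once, so it carries over adaptive guarantees as well as minimax rates.

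Second, suppose the error rate is at most δ at every covariate value and no category is rare. Alongside a pool of LLM-labeled documents, n randomly sampled documents with both labels are then equivalent to n/δ documents with the expert label alone (Theorem 2). The equivalence holds in both directions and for every minimax problem in a bounded metric, up to logarithmic factors and a constant factor in δ.

Third, the metric matters. For some losses, n expert labels and unlimited LLM labels are worth less than slightly more than n expert labels. Hence no general method can produce a larger "corrected data set" that passes for expert-coded data (Theorem 3).

### Related Literature

DSL (Egami et al. 2023, 2024) and prediction-powered inference (Angelopoulos et al. 2023) build on the augmented weighting of Robins, Rotnitzky, and Zhao (1994). Later work treats U-statistics of fixed order (Kim et al. 2024), regular asymptotically linear estimators (Zou, Witten, and Williamson 2026), linear functionals of a regression (Chernozhukov et al. 2026), and minimax regression (Su, Zhou, and Huang 2026). Chen, Guo, and Li (2026) give sample-size formulas. These papers provide practical estimators for particular classes of targets. We know of no earlier comparison that covers all targets and all metrics.

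Our tools come from the comparison of experiments. Blackwell (1953) characterized when one experiment is better for every loss. The weaker "less noisy" order is due to Körner and Marton (1977), and Makur and Polyanskiy (2018) characterized it by χ² divergences. Our preliminary Lemmas 2 and 3 combine that characterization with the decomposition of Hoeffding (1948). The new step passes from the less noisy order to risk in an arbitrary metric (Proposition 2).

That step is an iteration. It resembles region growing (Seymour 1995) and the posterior resampling proof of the spread lemma (Mossel et al. 2022). Our counterexample in Section 2 uses expanders, the standard obstruction to Euclidean embedding (Linial, London, and Rabinovich 1995). For the special case of a mean, estimation in general norms was studied by Lugosi and Mendelson (2019). The question of corrected data sets is related to sample amplification (Axelrod et al. 2020).

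### Roadmap

Section 2 sets up the problem and explains why variance calculations do not settle it. Sections 3, 4, and 5 state the three results. Section 6 discusses limitations. Proofs are in the appendices.

## 2 Predicted Labels in General Downstream Analyses

### 2.1 Setup and Quantity of Interest

A document has covariates X, an expert label Y, and an LLM label Ŷ. The covariates lie in a standard Borel space. The labels lie in {1, …, K}, with K ≥ 2. The label records all text-based variables jointly, whether they serve as outcomes or as independent variables.

Documents are i.i.d. from a law P in a known class 𝒫. We assume throughout that the laws of X under 𝒫 have densities with respect to one σ-finite measure. Logarithms are natural unless a base is shown.

The quantity of interest is any map θ from 𝒫 to a metric space (𝕄, d). The benchmark is any estimator

$$T=T\big((X_1,Y_1),\dots,(X_m,Y_m)\big)\in\mathbb M$$

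that uses m expert-coded documents. Estimators may be randomized, and we take them to have finitely many possible values. No bound depends on the number of values. If 𝕄 is totally bounded, rounding makes any estimator finite-valued at an arbitrarily small cost.

### 2.2 Current Practice: Correcting Averages

In a DSL sample, the researcher sees (X, Ŷ) for every document and sees Y when a sampling indicator R equals one. With sampling probability π, DSL replaces a function f(X, Y) by

$$Lf=f(X,\widehat Y)+\frac{R}{\pi}\big\{f(X,Y)-f(X,\widehat Y)\big\}.\tag{1}$$

This variable is observed, and it has the same mean as f(X, Y). Its variance determines the precision of averages and of smooth functions of averages.

### 2.3 The Challenge: Precise Averages Do Not Imply Precise Estimates

One might expect that an experiment which estimates every mean more precisely also estimates everything else more precisely. This is false.

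**Proposition 1.** *For arbitrarily large q, there are a metric space with q points and d ≤ 1, and two experiments V and W indexed by its points u, with the following properties.*

*(i) For every statistic g(V), there is a statistic of W that has the same mean and no larger variance at every u.*

*(ii) V takes q values, and it estimates u with risk O(log log q / log q).*

*(iii) Every estimator based on W has worst-case risk at least 1/2 − 1/√q.*

The usual remedies are costly. Embedding the possible estimates in Euclidean space can lose a factor equal to the logarithm of their number, and so can a union bound. That logarithm can be of order m. Our argument loses only log m.

## 3 Matching an Expert-Only Analysis

### 3.1 Assumptions

**Assumption 1 (Known Sampling).** *Documents are sent to experts independently, with known probabilities π = π(X, Ŷ) that are bounded away from zero.*

**Assumption 2 (Bounded Variance Inflation).** *There is ρ ≥ 1 such that* $\mathrm{Var}_P(Lf)\le\rho\,\mathrm{Var}_P f(X,Y)$ *for every P in 𝒫 and every bounded measurable f.*

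Assumption 2 concerns only averages. It follows from familiar measures of accuracy.

**Lemma 1.** *Let π be constant. Suppose that for every P in 𝒫 and every category y, almost surely,*

$$P(Y=y,\widehat Y\ne y\mid X)+P(Y\ne y,\widehat Y=y\mid X)\le\frac{\gamma}{2}\,P(Y=y\mid X).\tag{2}$$

*Then Assumption 2 holds with ρ = 1 + γ(1 − π)/π.*

If P(Y ≠ Ŷ | X) ≤ δ and every category has conditional probability at least a, then (2) holds with γ = 2δ/a. If every category has F1 score at least F at every covariate value, it holds with γ = 4(1 − F)/F.

#### 3.1.1 What Is Left Unrestricted

Condition (2) conditions on the covariates of the analysis, not on the text. The LLM may therefore be consistently wrong about particular kinds of text. Within the bound, its errors may depend in any way on the label, the covariates, and unobserved variables. The map θ need not be continuous, and T need not be stable or asymptotically normal.

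### 3.2 Main Result

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let T be a finite-valued estimator based on m expert-coded documents. Fix integers j ≥ 1 and s ≥ 0, and put*

$$\zeta=2m\log K\Big/\binom{j+s}{j}.$$

*Consider a DSL sample of N ≥ m + j⌈ρm⌉ documents.*

*(a) If d ≤ 1 and p ≥ 1, there is an estimator* $\widetilde T$ *based on this sample such that, for every P in 𝒫,*

$$E_P\,d\big(\widetilde T,\theta(P)\big)^p\le 2(2s+1)^p\,E_P\,d\big(T,\theta(P)\big)^p+\zeta .$$

*(b) For any metric d and any t ≥ 0, there is an estimator* $\widetilde T$ *based on this sample such that, for every P in 𝒫,*

$$P\big\{d(\widetilde T,\theta(P))>(2s+1)t\big\}\le 2(2s+1)\,P\big\{d(T,\theta(P))>t\big\}+\zeta .$$

The integer j is an overhead in sample size, and s is an overhead in error. When both equal k, the binomial coefficient is at least 2^k. Combining this with Lemma 1, which gives ρ ≤ 2 when π = γ, yields a label budget.

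**Corollary 1.** *Suppose (2) holds with 0 < γ ≤ 1, and let d ≤ 1. Fix b > 0 and m ≥ 2, and put k = ⌈(b + 1) log₂ m⌉. Label (2k + 1)m documents with the LLM, and send each to an expert independently with probability γ. For every T as in Theorem 1, some estimator* $\widetilde T$ *satisfies*

$$E_P\,d\big(\widetilde T,\theta(P)\big)\le(4k+2)\,E_P\,d\big(T,\theta(P)\big)+2m^{-b}\log K\qquad\text{for all }P\in\mathcal P .$$

*The expected number of expert labels is (2k + 1)γm.*

Thus an expert-only rate $m^{-b}$ becomes $(n/\gamma)^{-b}$ up to logarithmic factors, where n is the expected number of expert labels in a corpus of size n/γ.

The result is also meaningful when no quantity of interest has been named. Let T′ be an independent expert-only replication of T. Let θ(P) be a possible value of T that minimizes $E_P\,d(T,\cdot)$. Part (a) and the triangle inequality give

$$E_P\,d(\widetilde T,T')\le(4s+3)\,E_P\,d(T,T')+\zeta.\tag{3}$$

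Up to the stated overhead, the corrected analysis agrees with an expert-only study as closely as two expert-only studies agree with each other.

### 3.3 Building Intuition

Put a prior on the unknown distribution U. Imagine an adviser who knows U and supplies an accurate answer A. The conditional mutual information between A and U, given our data, measures how much we rely on the adviser. If it is nearly zero, we can generate the answer ourselves.

Now ask what a fresh expert sample of size m would reveal about A. Whatever it would reveal, a fresh DSL batch reveals at least as much. Reading that batch reduces our reliance by at least this amount.

If the expert sample would reveal little, we can make progress in another way. Draw U′ from the posterior given that sample and our data. The answer A carries little information about U′. Yet A is accurate for U′, because θ(U) and θ(U′) are both close to the expert-only estimate. Since U′ and U have the same joint law with our data, this defines a new adviser who is slightly less accurate and on whom we rely less.

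The amounts of reliance left by these two moves sum to at most the original amount. Repeating the inequality produces Pascal's triangle, which explains the binomial coefficient in Theorem 1.

## 4 The Exchange Rate Holds in Both Directions

Could some problems gain much more from LLM labels than averages do? We next show that, under simple random sampling, they cannot.

Let ℱ be any dominated family of laws of (X, Y) under which every category has conditional probability at least a > 0. Let θ map ℱ to a metric space with d ≤ 1. Let 𝒫(δ) consist of all laws of (X, Y, Ŷ) whose (X, Y) margin lies in ℱ and for which P(Y ≠ Ŷ | X) ≤ δ almost surely.

We compare two minimax risks over 𝒫(δ), both for the loss d. In each case the researcher has N documents with (X, Ŷ) observed.

- For $\mathcal R_{\rm both}(N,n,\delta)$, the researcher also has n independent documents with (X, Y, Ŷ) observed. This is DSL data under simple random sampling.
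- For $\mathcal R_{\rm expert}(N,m,\delta)$, the researcher also has m independent documents with only (X, Y) observed.

**Theorem 2.** *There is an integer C, depending only on a and K, with the following property. Let 0 < δ ≤ a/2, let N ≥ 0 and n, k ≥ 1 be integers, and put m = ⌈n/δ⌉. Then*

$$\mathcal R_{\rm both}(N+Ckm,\;Ckn,\;\delta)\le(4k+2)\,\mathcal R_{\rm expert}(N,m,\delta)+Cm2^{-k},\tag{4}$$

$$\mathcal R_{\rm expert}\Big(N+Ckm,\;Ckm,\;\frac{\delta}{2K}\Big)\le(4k+2)\,\mathcal R_{\rm both}(N,n,\delta)+Cm2^{-k}.\tag{5}$$

Taking k to be a multiple of log m makes the additive terms smaller than any prescribed power of 1/m.

The theorem separates two contributions of an LLM. Its labels alone carry some information, for example by locating the category probabilities to within δ. This contribution appears on both sides. Seeing its label next to the expert's then multiplies the number of expert labels by 1/δ, and up to the stated factors it does nothing more. Upper and lower bounds for either experiment therefore give upper and lower bounds for the other.

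## 5 What Cannot Be Matched

It would be convenient to prove Theorem 1 by generating m corrected documents and running T on them. It would also be convenient to compute $\widetilde T$ from a few calls to existing software for T. Neither is possible in general.

Let labels be ±1, fix 0 < δ ≤ 1/4, and let X be uniform on {1, …, D}. For u in $\{\pm1\}^D$, define $P_u$ as follows. The LLM label is a fair sign, independent of X. An independent coin fires with probability 2δ. If it fires, then $Y=u_X$, and otherwise Y = Ŷ. The error rate is δ at every covariate value, and (2) holds with γ = 8δ.

An *n-label procedure* sees (X, Ŷ) for any finite number of documents and requests at most n expert labels. It may randomize and may choose the documents adaptively.

**Theorem 3.** *Consider the model* $\{P_u\}$*, and let n ≥ 1.*

*(a) Let m > n and κ = δ²(m − n)²/(8m). There is a zero-one loss for reporting a data set of m pairs (x, y) with two properties. Reporting m expert-coded documents has risk at most* $m^2/(2D)+e^{-\kappa}$ *at every u. Every n-label procedure has risk at least* $1-2e^{-\kappa}$ *at some u.*

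*(b) Let m ≥ 8n. There are estimators* $T_v$*, indexed by v in* $\{\pm1\}^D$*, that use m expert-coded documents and take values in {−1, 0, 1}. For σ = ±1, they satisfy*

$$P_{\sigma v}(T_v\neq\sigma)\le m^2/(2D)+e^{-\delta^2m/2}.$$

*Suppose an n-label procedure is not told v but may evaluate* $T_v$ *on Q data sets of its choice. For some v and σ, its probability of reporting σ under* $P_{\sigma v}$ *is at most* $1/2+(2Q+1)e^{-\delta^2m/8}$.

In part (a), fix δ, take m = ⌈1.01n⌉ and D = m³, and let n grow. For some u, the total variation distance between the output of the procedure and a real expert-coded sample tends to one. So the exchange rate for general losses is one, however small the fixed error rate δ is.

In part (b), a procedure with unlimited evaluations of $T_v$ can implement (3) with the label budget of Corollary 1. Once m ≥ 8n, any successful black-box procedure needs exponentially many evaluations in δ²m.

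## 6 Limitations

Our results describe the information in a DSL sample. They do not supply a practical general algorithm, and Theorem 3(b) shows that an efficient method must use some structure of the analysis.

The logarithmic factors matter. The bounds improve on ignoring the LLM when the error rate is small relative to an inverse power of log m. We do not know whether these factors can be removed in the annotation model. Proposition 1 shows that some overhead is needed in the abstract comparison, but its experiments do not come from annotation.

Our guarantees also require a bound on accuracy that holds across covariate values, whereas the validity of DSL for a regression coefficient does not. Average accuracy cannot replace this bound. An LLM that is perfect except in one small subgroup need not help at all with an estimate for that subgroup.

Finally, the converse (5) concerns simple random sampling. Designs that target particular covariate values can do better for particular quantities.

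## 7 Concluding Remarks

The DSL correction was designed for averages, but its variance governs far more. Under our assumptions and up to logarithms, a bound on that variance tells a researcher how many expert labels suffice for any estimation problem in any metric. Under simple random sampling, the resulting exchange rate cannot be substantially improved for any of them. The remaining task for a particular analysis is to attain this benchmark efficiently.

---

# Appendix

## A Theory of the Comparison

### A.1 Notation

An experiment is a random element of a standard Borel space whose law depends on a parameter u. For a finitely supported prior μ, write $V_\mu$ for the corresponding mixture law of V.

We call W *less noisy* than V if I(A; W) ≥ I(A; V) for every finitely supported pair (A, U). Here V and W are drawn at the parameter value U, independently of A given U.

### A.2 From Averages to Information

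**Lemma 2.** *Suppose that for every bounded g there is a bounded* $\tilde g$ *such that* $E_u\tilde g(W)=E_ug(V)$ *and* $E_u\tilde g(W)^2\le E_ug(V)^2$ *for all u. Then W is less noisy than V.*

**Proof.** Both relations are linear in the law, so they also hold under mixtures. For any two laws,

$$\chi^2(Q_1\|Q_2)=\sup_{g\text{ bounded}}\big\{2E_{Q_1}g-2E_{Q_2}g-E_{Q_2}g^2\big\}.$$

Hence $\chi^2(W_\mu\|W_\nu)\ge\chi^2(V_\mu\|V_\nu)$ for all priors μ and ν. Next,

$$\mathrm{KL}(Q_1\|Q_2)=\int_0^1\chi^2\big(Q_1\,\|\,(1-t)Q_1+tQ_2\big)\,\frac{dt}{t}.$$

This follows by applying to the densities the identity

$$\int_0^1\frac{t(x-y)^2}{(1-t)x+ty}\,dt=x\log\frac xy-x+y.$$

Mixing laws corresponds to mixing priors, so $\mathrm{KL}(W_\mu\|W_\nu)\ge\mathrm{KL}(V_\mu\|V_\nu)$. Take μ to be the law of U given A, take ν to be the law of U, and average over A. ∎

**Lemma 3.** *Let v and w be experiments. Let L map bounded functions of v to bounded functions of w, by integration against a signed kernel of uniformly bounded total variation. Suppose L does not depend on u and L1 = 1. Suppose also that, for some ρ ≥ 1, all u, and all bounded f,*

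$$E_uLf=E_uf,\qquad \mathrm{Var}_u(Lf)\le\rho\,\mathrm{Var}_u(f).$$

*Then M = ⌈ρm⌉ independent copies of w are less noisy than m independent copies of v.*

**Proof.** We verify the hypothesis of Lemma 2. Let g be a bounded function of m copies of v. Symmetrizing g preserves its mean and does not raise its second moment, so assume g is symmetric. Define

$$\tilde g=\binom Mm^{-1}\sum_{J\subseteq[M],\,|J|=m}(L^{\otimes m}g)(w_J).$$

This function does not depend on u.

Fix u, and write the Hoeffding decomposition $g=\sum_{J\subseteq[m]}g_{|J|}(v_J)$. Here $g_0=E_ug$. For r ≥ 1, the function $g_r$ is bounded and symmetric, and it has mean zero in each argument for every value of the others. Since L1 = 1,

$$\tilde g=\sum_{r=0}^m\frac{\binom mr}{\binom Mr}\sum_{J\subseteq[M],\,|J|=r}(L^{\otimes r}g_r)(w_J).$$

Because L preserves means, $L^{\otimes r}g_r$ has mean zero in each argument. The summands are therefore orthogonal, and $E_u\tilde g=g_0$. Applying the variance bound to one argument at a time gives $E_u(L^{\otimes r}g_r)^2\le\rho^rE_ug_r^2$. Using $\binom mr/\binom Mr\le(m/M)^r$, we obtain

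$$E_u\tilde g^2\le\sum_{r=0}^m\binom mr\Big(\frac{\rho m}{M}\Big)^rE_ug_r^2\le\sum_{r=0}^m\binom mrE_ug_r^2=E_ug^2.\qquad∎$$

### A.3 General Result

The next proposition allows side information S that is available to both estimators. It may include the random seed of T.

**Proposition 2.** *Let S, V, and W be experiments that are independent given u, with W less noisy than V. Let φ be a measurable function of V that takes each of its values at no more than* $e^H$ *points. Assume that the laws of (S, φ(V), W) are dominated. Let θ(u) lie in a metric space, and let T(S, V) take values in a finite subset 𝔸 of that space.*

*Then conclusions (a) and (b) of Theorem 1 hold at every u, with* $\zeta=2H/\binom{j+s}{j}$*, for estimators based on*

$$Z_j=\big(S,\ \varphi(V_0),\ W_1,\dots,W_j\big).$$

*Here* $V_0$ *is a copy of V, the* $W_i$ *are copies of W, and all components are independent given u.*

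**Proof.** We first fix a finitely supported prior and let U be drawn from it.

**Step 1: Advisers.** A *(j, s)-adviser* is a joint law of $(U,Z_j,A)$, with A in 𝔸, that has the correct $(U,Z_j)$ margin and satisfies an accuracy constraint. For conclusion (a), the constraint is

$$\|d(A,\theta(U))\|_p\le(2s+1)\,\|d(T,\theta(U))\|_p .$$

For conclusion (b), it is

$$\Pr\{d(A,\theta(U))>(2s+1)t\}\le(2s+1)\Pr\{d(T,\theta(U))>t\}.$$

The answer A may depend on U. Let F(j, s) be the infimum of $I(A;U\mid Z_j)$ over all (j, s)-advisers.

The choice $A=T(S,V_0)$ is a (0, 0)-adviser. Given $Z_0$, it takes at most $e^H$ values. Hence

$$F(0,0)\le H.\tag{6}$$

**Step 2: A Pascal inequality.** We claim that

$$F(j+1,s)+F(j,s+1)\le F(j,s).\tag{7}$$

Take any (j, s)-adviser and write Z for $Z_j$. Given (U, Z, A), draw fresh copies V and W at the parameter value U. Then draw U′ from the conditional law of U given (Z, V), independently of all other variables given (Z, V).

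The triple (U, (Z, W), A) is a (j + 1, s)-adviser. Since A and W are independent given (U, Z), the chain rule gives

$$I(A;U\mid Z)=I(A;U\mid Z,W)+I(A;W\mid Z)\ge F(j+1,s)+I(A;W\mid Z).\tag{8}$$

Conditionally on Z, the pair (A, U) is finitely supported, and V and W depend only on U. The less noisy property applies to this conditional law. Together with the data processing inequality, it gives

$$I(A;W\mid Z)\ge I(A;V\mid Z)\ge I(A;U'\mid Z).\tag{9}$$

By construction, (U′, Z, V) has the same law as (U, Z, V). With T = T(S, V), the triangle inequality gives

$$d(A,\theta(U'))\le d(A,\theta(U))+d(\theta(U),T)+d(T,\theta(U')).$$

Each of the last two terms has the law of the benchmark error. By Minkowski's inequality in case (a), or a union bound in case (b), the triple (U′, Z, A) is a (j, s + 1)-adviser. Therefore I(A; U′ | Z) ≥ F(j, s + 1).

Combining this with (8) and (9), and taking the infimum over advisers, proves (7).

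**Step 3: Iteration.** By (7) and Pascal's rule, the sum $\sum_{j+s=l}\binom ljF(j,s)$ does not increase with l. Its terms are nonnegative, so (6) gives

$$F(j,s)\le H\Big/\binom{j+s}{j}=\frac{\zeta}{2}.$$

**Step 4: Removing the adviser.** Fix ε > 0, and choose a (j, s)-adviser with $I(A;U\mid Z_j)\le\zeta/2+\varepsilon$. Draw $\widetilde A$ from the conditional law of A given $Z_j$, without access to U. This is a randomized estimator based on $Z_j$.

Let $q_1$ and $q_0$ be densities of $(U,Z_j,A)$ and $(U,Z_j,\widetilde A)$ with respect to a common measure. Then

$$\int(\sqrt{q_1}-\sqrt{q_0})^2\le\mathrm{KL}(q_1\|q_0)=I(A;U\mid Z_j).$$

Also $q_0\le2q_1+2(\sqrt{q_1}-\sqrt{q_0})^2$ pointwise. For any loss ℓ with values in [0, 1], it follows that

$$E\,\ell(\widetilde A,U)\le2E\,\ell(A,U)+\zeta+2\varepsilon .$$

Take $\ell=d^p$ in case (a) and $\ell=\mathbf 1\{d>(2s+1)t\}$ in case (b). By the accuracy constraint, the desired inequality holds on average over the prior, up to 2ε.

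**Step 5: Removing the prior.** Randomized rules from $Z_j$ to the finite set 𝔸 form a convex, weak-star compact subset of $(L^\infty)^{\mathbb A}$, taken with respect to a σ-finite dominating measure. For a rule h, let $e_u(h)$ be the left side of the desired inequality at u minus its right side. Each $e_u$ is affine and weak-star continuous.

Fix finitely many parameter values. The vectors $(e_u(h))_u$ then form a compact convex set. If this set missed the nonpositive orthant, a separating hyperplane would give a prior under which the average of $e_u(h)$ exceeds a positive constant for every h. This contradicts Step 4.

The closed sets $\{h:e_u(h)\le0\}$ therefore have the finite intersection property. By compactness, one rule lies in all of them. ∎

## B Proofs for the Annotation Model

### B.1 Proof of Lemma 1

The difference $Lf-f(X,Y)=(R/\pi-1)\{f(X,Y)-f(X,\widehat Y)\}$ has mean zero given (X, Y, Ŷ). Hence

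$$\mathrm{Var}(Lf)=\mathrm{Var}f(X,Y)+\frac{1-\pi}{\pi}E\{f(X,Y)-f(X,\widehat Y)\}^2 .$$

Let $\bar f(X)=E\{f(X,Y)\mid X\}$. Using $(x-y)^2\le2x^2+2y^2$ on the event Y ≠ Ŷ, and then (2), we get

$$E\big[\{f(X,Y)-f(X,\widehat Y)\}^2\mid X\big]\le2\sum_y\{f(X,y)-\bar f(X)\}^2\,\frac\gamma2P(Y=y\mid X).$$

The right side equals γ Var{f(X, Y) | X}, whose expectation is at most γ Var f(X, Y). ∎

### B.2 Proof of Theorem 1

Let V consist of m expert-coded documents, and let W be a DSL sample of ⌈ρm⌉ documents. Under Assumptions 1 and 2, the operator (1) satisfies the hypotheses of Lemma 3. So W is less noisy than V.

Let φ(V) be the m covariate values. Each value of φ is compatible with $K^m$ label vectors, so we may take H = m log K. The first m documents of the DSL sample supply $\varphi(V_0)$. The next j batches supply $W_1,\dots,W_j$. Proposition 2 now applies. ∎

### B.3 Proof of Theorem 2

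In both directions, S consists of the N documents with LLM labels and a random seed. We apply Proposition 2 with p = 1 and j = s = k to an arbitrary estimator T, and then take the infimum over T.

**Proof of (4).** Set π = γ = 2δ/a, which is at most one. By Lemma 1, we may take ρ = 2. As in Appendix B.2, there is an estimator whose risk is at most 4k + 2 times that of T, plus $2^{1-k}m\log K$. It uses S, the covariates of m documents, and a DSL sample of 2km documents.

The number of expert labels in that sample is binomial with mean 4kmδ/a. Since n ≤ mδ ≤ 2n and a ≤ 1/2, this mean lies between 8k and 8kn/a. By the Chernoff bound, the number exceeds 16kn/a with probability at most $e^{-8k/3}\le2^{-k}$.

To generate the sample from fixed supplies, draw the sampling indicators first. Fill each position with a document that has both labels or only the LLM label, as required. If more than 16kn/a documents with both labels are needed, report an arbitrary value. This adds at most $2^{-k}$ to the risk and proves (4).

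**Proof of (5).** We associate with each P in 𝒫(δ/(2K)) a law J(P) in 𝒫(δ) that has the same (X, Y) and (X, Ŷ) margins.

Suppressing x, write $\eta_y=P(Y=y\mid X=x)$, $\hat\eta_y=P(\widehat Y=y\mid X=x)$, and $\Delta_y=\eta_y-\hat\eta_y$. Then $|\Delta_y|\le\delta/(2K)$ and $\sum_y\Delta_y=0$. Keep the law of X, and let the conditional probability of (Y, Ŷ) = (y, z) be

$$J_{yz}=\frac{\delta}{K(K-1)}+\frac{\Delta_y-\Delta_z}{2K}\quad(y\ne z),\qquad J_{yy}=\frac{\eta_y+\hat\eta_y}{2}-\frac\delta K .$$

Row y sums to $\eta_y$, column z sums to $\hat\eta_z$, and the off-diagonal entries sum to δ. Every off-diagonal entry is at least δ/(2K²). Every diagonal entry is at least a − δ/(4K) − δ/K, which is at least δ. Thus J(P) lies in 𝒫(δ). It gives the same value of θ and the same law of S as P.

For a vector ξ, define the matrix G(ξ) by $G(\xi)_{yy}=\xi_y/2$ and $G(\xi)_{yz}=(\xi_y-\xi_z)/(2K)$ for y ≠ z. Then

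$$J=c+G(\eta)+G(\hat\eta)^\top ,$$

where the matrix c does not depend on P. The entries of c sum to zero, and their absolute values sum to 2δ ≤ 1. For a unit coordinate vector $e_y$, the entries of $G(e_y)$ sum to 1/2, and their absolute values sum to at most 3/2.

Let v be one fully observed document from J(P). Let w consist of independent draws (X, Y) and (X′, Ŷ′) from the two margins of P. Define

$$Lf=\sum_{y,z}f(X,y,z)\{c+G(e_Y)\}_{yz}+\sum_{y,z}f(X',y,z)\,G(e_{\widehat Y'})_{zy}.$$

Then L1 = 1. Since G is linear, $E_PLf=E_{J(P)}f$. With $f^*(x)=\max_{y,z}|f(x,y,z)|$, we have $|Lf|\le\frac52f^*(X)+\frac32f^*(X')$. Every entry of J is at least δ/(2K²), so

$$E_P(Lf)^2\le16\,E f^*(X)^2\le\frac{32K^2}{\delta}\,E_{J(P)}f^2 .$$

Applying this to f minus its mean verifies Lemma 3 with ρ = 32K²/δ. Hence 32K²m copies of w are less noisy than n copies of v.

Apply Proposition 2, with φ the n covariate values and H = 2n log K. The resulting estimator uses at most 32K²km documents with the expert label and N + n + 32K²km documents with the LLM label. Its risk at P is at most 4k + 2 times the risk of T at J(P), plus $2^{2-k}n\log K$. This proves (5). ∎

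## C Proofs of the Negative Results

### C.1 Proof of Proposition 1

There are a constant λ in (0, 1) and 8-regular multigraphs, with arbitrarily many vertices q, whose random walk operators have norm at most λ on functions of mean zero (Hoory, Linial, and Wigderson 2006, Section 8). Take such a graph. Put $l=\frac12\log_8q$, and let d be the graph distance divided by l and truncated at one.

Put β = 1/log q, and let t be the least integer with $\lambda^{2t}\le\beta$. With probability 1 − β, let V be the endpoint of a t-step random walk from u. Otherwise let V be a uniform vertex. Let W be the unordered pair {u, u′}, where u′ is a uniform vertex.

For (i), put $h(u)=E_ug(V)$, and let $\bar h$ be its uniform average. The statistic $h(u)+h(u')-\bar h$ is a function of W, and its mean is h(u). Its variance is

$$\mathrm{Var}_{\rm unif}(h)\le\lambda^{2t}\,\mathrm{Var}_{\rm unif}(g)\le\beta\,\mathrm{Var}_{\rm unif}(g)\le\mathrm{Var}_u\,g(V).$$

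The last inequality follows from the law of total variance.

For (ii), the estimator V has risk at most t/l + β, which is O(log log q / log q).

For (iii), give u the uniform prior. The two members of W are then equally likely to be u. By the triangle inequality, every estimator has Bayes risk at least E d(u, u′)/2. At most 2√q vertices are at graph distance less than l from u, so this is at least 1/2 − 1/√q. ∎

This example also shows that Proposition 2 is nearly sharp when j = 1. With a suitable s,, that proposition gives vanishing risk whenever the benchmark risk is o(1/H). Here H = log q, the benchmark risk is O(log H / H), and the risk based on W does not vanish.

### C.2 Proof of Theorem 3

For a data set of m pairs, let $\Gamma_u=\sum_iy_iu_{x_i}$ if the $x_i$ are distinct, and let $\Gamma_u=0$ otherwise. In an expert-coded sample from $P_u$, the summands are independent signs with mean 2δ. The covariates fail to be distinct with probability at most m²/(2D).

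For the lower bounds, draw u uniformly. Help the procedure by telling it whether the coin fired for each document that it sends to an expert. A fired coin reveals $u_X$, and nothing else that the procedure sees depends on u. The total number B of fired coins is stochastically at most Binomial(n, 2δ), even under adaptive sampling.

At any stage, the unrevealed coordinates of u are independent fair signs given the history. For any data set that the procedure forms, $\Gamma_u$ is therefore a term of absolute value at most B plus a sum of at most m fair signs. All tail bounds below are Hoeffding's inequality.

**Part (a).** Put b = δ(m − n)/2, so that κ = b²/(2m). Let the loss be one when $\Gamma_u<2\delta n+2b$, and zero otherwise. This threshold is positive and equals 2δm − 2b.

An expert-coded sample incurs the loss with probability at most $m^2/(2D)+e^{-2b^2/m}$. An n-label procedure avoids it only if B ≥ 2δn + b or the sum of fair signs is at least b. These events have probabilities at most $e^{-2b^2/n}$ and $e^{-b^2/(2m)}$. All three exponential terms are at most $e^{-\kappa}$. The average risk of the procedure over u is therefore at least $1-2e^{-\kappa}$, and so is its risk at some u.

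**Part (b).** Let $T_v$ be the sign of $\Gamma_v$ when $|\Gamma_v|\ge\delta m$, and zero otherwise. Under $P_{\sigma v}$, the summands of $\sigma\Gamma_v$ have mean 2δ. This gives the stated error bound for $T_v$.

Draw v and σ uniformly and independently, and put u = σv. Then u is uniform and independent of σ, and $|\Gamma_v|=|\Gamma_u|$.

Run the procedure while answering every evaluation of $T_v$ with zero. Its output in this run is independent of σ, so it is correct with probability at most 1/2. The real run is identical unless some data set submitted in this run has $|\Gamma_u|\ge\delta m$.

Since n ≤ m/8, we have $\Pr(B>\delta m/2)\le e^{-\delta^2m}$. For each evaluation, the sum of fair signs has absolute value at least δm/2 with probability at most $2e^{-\delta^2m/8}$. By a union bound, the two runs differ with probability at most $(2Q+1)e^{-\delta^2m/8}$. The stated bound on the success probability thus holds on average over (v, σ), and hence for some v and σ. ∎
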